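\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the Tree Conjecture for Strong Equilibria\\ in Network Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network creation game, each of $n$ players buys edges at a price of $\alpha$ apiece, and also pays her total distance to the other players. The tree conjecture asserts that all Nash equilibria are trees when $\alpha>n$. This is known for $\alpha>2n$, while Nash equilibria with cycles exist at $\alpha=n-3$. Janus and de Keijzer (2017) asked whether cycles can occur in \emph{strong} equilibria, which also resist deviations by coalitions.

We prove that there is an absolute constant $C$ such that every strong equilibrium is a tree whenever $\alpha\ge C\sqrt n$. Thus, in all sufficiently large games, the tree conjecture holds for strong equilibria, and it continues to hold far below the price at which it fails for Nash equilibria.

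We also show, for $n\ge4$ and $\alpha\ge2$, that a tree other than a star can be a strong equilibrium if and only if $\alpha\ge\lfloor n/2\rfloor+1$. Consequently, for $C\sqrt n\le\alpha<\lfloor n/2\rfloor+1$ the strong equilibria are exactly the stars, and the strong price of anarchy is $1$.
\end{abstract}

\section{Introduction}
Many networks are built by their own users, each of whom weighs the price of a link against the benefit of being close to the others. A basic question is whether such users will pay for links that are not needed for connectivity. In other words, can a stable network contain a cycle?

This question has been studied most in the model of Fabrikant et al.~\cite{fabrikant}. There are $n$ players, who are the vertices of a graph. Each buys edges to other players at price $\alpha$, and wants to minimize her expenses plus the sum of her distances to everybody else. The \emph{tree conjecture}, in its current form, says that every Nash equilibrium is a tree if $\alpha>n$. A long sequence of papers has established this for $\alpha>2n$ \cite{dv}. The conjectured threshold can hardly be lowered, since there are Nash equilibria with cycles for $\alpha=n-3$ \cite{mmm}.

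We consider \emph{strong equilibria} \cite{aumann}, in which no set of players has a joint deviation that benefits all of its members. They exist for all $\alpha\ge2$, and their social cost is at most twice the optimum \cite{andelman}. Janus and de Keijzer \cite{jk} completed their characterization for $\alpha<2$. For $\alpha\ge2$ they proved that all stars are strong equilibria, and they found further trees when $\alpha\ge2n$. Among the questions they left open for this range are the following two. Can a strong equilibrium contain a cycle? Is there a strong equilibrium other than a star when $2<\alpha<2n$?

\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, answers the first question in the negative for all $\alpha\ge C\sqrt n$, where $C$ is an absolute constant. To our knowledge, the best previous condition was $\alpha>2n$, inherited from Nash equilibria. For sufficiently large $n$, the theorem proves the tree conjecture for strong equilibria. It also covers prices at which Nash equilibria can have cycles and arbitrarily large price of anarchy \cite{alimi}.

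Theorem~\ref{thm:threshold} answers the second question: for $n\ge4$ and $\alpha\ge2$, there is a strong equilibrium that forms a non-star tree if and only if $\alpha\ge\lfloor n/2\rfloor+1$. Together, the two theorems characterize the strong equilibria for $C\sqrt n\le\alpha<\lfloor n/2\rfloor+1$. Table~\ref{tab:summary} gives an overview.

We do not compute $C$, and we do not settle the first question for $2\le\alpha<C\sqrt n$ in large games. Some hypothesis beyond $\alpha>2$ is necessary, because the cycle on five players is a strong equilibrium for $2\le\alpha\le4$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\cline{2-4}
\multicolumn{1}{c|}{} & $2\le\alpha<C\sqrt n$ & $C\sqrt n\le\alpha<\lfloor n/2\rfloor+1$ & $\alpha\ge\lfloor n/2\rfloor+1$\\ \hline
stars & all \cite{jk} & all \cite{jk} & all \cite{jk}\\ \hline
other trees & none (Theorem~\ref{thm:threshold}) & none (Theorem~\ref{thm:threshold}) & some (Theorem~\ref{thm:threshold})\\ \hline
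graphs with cycles & not settled here & none (Theorem~\ref{thm:main}) & none (Theorem~\ref{thm:main})\\ \hline
\end{tabular}
\caption{Graphs formed by strong equilibria, for sufficiently large $n$.}\label{tab:summary}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelims} fixes notation. The two theorems are proved in Sections~\ref{sec:trees} and~\ref{sec:nonstar}, and Section~\ref{sec:discussion} lists open questions. Appendix~\ref{apx:five} treats the five-cycle. Appendix~\ref{apx:strict} confirms the conjecture of \cite{jk} that non-star \emph{strict} strong equilibria exist.

\section{Related Literature}\label{sec:related}
The original tree conjecture of \cite{fabrikant} proposed a constant threshold for $\alpha$. Albers et al.~\cite{albers} refuted it, and showed that Nash equilibria are trees for $\alpha\ge12n\lceil\log_2 n\rceil$. This bound was lowered to $273n$ \cite{ms}, $65n$ \cite{mmm}, $17n$ \cite{am}, $4n-13$ \cite{bl}, $3n-3$ \cite{dvold} and $2n$ \cite{dv}. The paper \cite{mmm} also considers deviations by pairs of players, for which it obtains the bound $41n$. Recently, Alimi et al.~\cite{alimi} proved that the price of anarchy is not constant, using strict Nash equilibria at sublinear prices $\alpha=n^{1-o(1)}$.

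Strong equilibria of this game were studied in \cite{andelman,jk}. Coalitions have also been considered in a variant with finite penalties for disconnection \cite{brandes} and in the bilateral game \cite{friedrich}.

Our proofs use several ideas from these works. Lemma~\ref{lem:content} extends the argument of \cite{andelman} in which all players deviate to a star. Selling edges and buying one to the root of a breadth-first tree is a standard deviation \cite{albers,ms,dv}. Moving an edge one step along a path appears in \cite{mmm,dv}, and following chains of bought tree edges appears in \cite{dv}. Combining equilibrium conditions linearly is the approach of \cite{mmm}. The counting argument in Section~\ref{sec:nonstar} follows the treatment of stars in \cite{jk}.

\section{Preliminaries}\label{sec:prelims}
The game $(n,\alpha)$ has player set $[n]$, where $n\ge3$. A strategy of player $v$ is a set $s_v\subseteq[n]\setminus\{v\}$. If $v\in s_u$, we say that $u$ \emph{buys} the edge $u\to v$, and we call $v$ its \emph{head}. A profile $s$ forms the undirected graph $G=G(s)$ of all bought edges. We write $d$ for distance in $G$. The cost of $v$ is
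\[
c_v(s)=\alpha|s_v|+D(v),\qquad\text{where } D(v)=\sum_x d(v,x).
\]
It is infinite if $G$ is disconnected.

\begin{definition}
A profile $s$ is a \emph{strong equilibrium} if there is no nonempty set $K\subseteq[n]$ with strategies $s'_K$ such that $c_v(s'_K,s_{-K})<c_v(s)$ for all $v\in K$. It is a \emph{Nash equilibrium} if there is no such $K$ of size one.
\end{definition}

The \emph{strong price of anarchy} is the largest ratio between the total cost of a strong equilibrium and the minimum total cost. A profile is \emph{rational} if no edge is bought by both endpoints. Equilibria are rational and form connected graphs. We use two known results.

\begin{proposition}[{\cite[Theorem~1]{dv}}]\label{prop:dv}
If $\alpha>2n$, every Nash equilibrium forms a tree.
\end{proposition}

\begin{proposition}[\cite{jk}]\label{prop:stars}
If $\alpha\ge2$, every rational profile that forms a star is a strong equilibrium.
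\end{proposition}

As in \cite{jk}, let $f(v)=\deg(v)-|s_v|$. In a rational profile this is the number of edges with head $v$, so $\sum_v f(v)=\sum_v|s_v|$. We also define
\[
y(v)=\sum_{x\ne v}(d(v,x)-1),\qquad \xi(v)=\sum_x\max\{d(v,x)-2,0\}.
\]
Then
\begin{equation}\label{eq:cost}
c_v(s)=2n-2+(\alpha-1)|s_v|-f(v)+\xi(v).
\end{equation}

\paragraph{Graph theory notions.}
A \emph{leaf} is a vertex of degree one in $G$. A \emph{cycle edge} is an edge that is not a bridge. For an edge $e=u\to v$, let
\[
\delta_e(x)=d_{G-e}(u,x)-d(u,x),\qquad A(e)=\{x:\delta_e(x)>0\}.
\]
Thus $x\in A(e)$ if and only if every shortest path from $u$ to $x$ starts with $e$. Different edges bought by the same player have disjoint sets $A(e)$. Since $u$ may delete $e$, every equilibrium satisfies
\begin{equation}\label{eq:delete}
\alpha\le\sum_{x\in A(e)}\delta_e(x).
\end{equation}

\section{Absence of Cycles in Strong Equilibria}\label{sec:trees}

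\begin{theorem}\label{thm:main}
There is a constant $C\ge2$ such that, for all $n$ and all $\alpha\ge C\sqrt n$, every strong equilibrium of the game $(n,\alpha)$ forms a tree.
\end{theorem}

The proof has the following steps.
\begin{itemize}
\item We rule out one explicit family of profiles, which are built around two hubs (Lemma~\ref{lem:twohub}).
\item Using large coalitions, we show that a strong equilibrium is sparse and has a vertex $r$ with $y(r)\le\alpha+o(\alpha)$ (Lemmas~\ref{lem:diam}--\ref{lem:leaves}). For a neighbor of $r$, all shortcuts together are then worth at most about one edge.
\item We show that if there is a cycle, some player nevertheless pays for such a shortcut (Lemmas~\ref{lem:straddle}--\ref{lem:exists}).
\item To be worth its price, the shortcut must lead to almost all non-neighbors of $r$. This forces the profile into the two-hub family.
\end{itemize}

A rational profile is a \emph{two-hub profile} if it has the following form. There are two \emph{hubs} $r\ne r'$ with $d(r,r')\le2$, each adjacent to a leaf. Every common neighbor of the hubs buys her edges to both of them. The graph consists of these edges, possibly the edge $rr'$, and disjoint trees rooted at the hubs and at their common neighbors. We write $w$ and $w'$ for the numbers of vertices in the trees rooted at $r$ and $r'$, roots included.

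\begin{lemma}\label{lem:twohub}
A two-hub profile is not a strong equilibrium if
\begin{itemize}
\item[(a)] the hubs are adjacent and $w=w'\le\alpha<w+1$, or
\item[(b)] its graph contains a cycle.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By symmetry, assume $r\to r'$. Let $\ell$ be a leaf at $r$ and $\ell'$ a leaf at $r'$. If $\ell$ buys her own edge, then moving it to $r'$ brings $w$ vertices one step closer and takes $w-1$ vertices one step further away, so she gains.

Otherwise $r\to\ell$. Let $r$ delete her edges to $r'$ and $\ell$ and buy an edge to $\ell'$, and let $\ell'$ buy an edge to $\ell$. Player $r$ saves $\alpha$. Her distance to $\ell'$ drops by one, while her distances to $\ell$ and to the other $w-1$ vertices of the tree at $r'$ grow by one. So she gains $\alpha-w+1>0$. Player $\ell'$ pays $\alpha$. Her distance to $\ell$ drops by two, and her distances to the other $w-1$ vertices of the tree at $r$ drop by one. So she gains $w+1-\alpha>0$.

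(b) Suppose that the profile is a strong equilibrium, and let $h=d(r,r')$. As there is a cycle, the hubs have at least $h$ common neighbors. A common neighbor who deletes her edge to $r'$ increases her distance cost by $hw'$. A leaf at $r$ who buys an edge to $r'$ decreases hers by $hw'$. Hence $\alpha=hw'$, and likewise $\alpha=hw$. If $h=1$, part (a) applies.

If $h=2$, fix a common neighbor $t$, and let every other common neighbor replace her two edges to the hubs by one edge to $t$. Each of them saves $\alpha$. She moves one step away from $w+w'=\alpha$ vertices, and no further from any other vertex. She also moves closer to $t$, so she gains.
\end{proof}

From now on, suppose that Theorem~\ref{thm:main} is false. Then there is a sequence of strong equilibria whose graphs $G$ contain cycles, with $\alpha/\sqrt n\to\infty$. By Proposition~\ref{prop:dv},
\[
\sqrt n=o(\alpha)\qquad\text{and}\qquad\alpha\le2n,
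\]
so $n\to\infty$. Asymptotic notation refers to this sequence, and estimates are uniform over the vertices and edges to which they apply. We freely pass to subsequences and assume that $n$ is large.

\begin{lemma}\label{lem:diam}
Some player has cost at most $\alpha+2n$, and $G$ has diameter at most $22$.
\end{lemma}

\begin{proof}
If all costs exceeded $\alpha+2n$, everybody would gain by moving to a star whose edges are bought by the leaves. So some player $t$ has cost at most $\alpha+2n$, and $D(t)\le4n$. Any other player $v$ can buy an edge to $t$, so $D(v)\le\alpha+n+D(t)\le7n$. The triangle inequality gives $n\,d(v,t)\le D(v)+D(t)\le11n$.
\end{proof}

Deleting at most two edges splits a breadth-first tree of $G$ into at most three pieces, each of diameter at most $44$. Hence any connected graph obtained from $G$ by deleting at most two edges and possibly adding others has diameter $O(1)$. We use this without further mention. In particular, (\ref{eq:delete}) gives
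\begin{equation}\label{eq:big}
|A(e)|=\Omega(\alpha)\qquad\text{for every cycle edge } e.
\end{equation}

Call a player \emph{$\tau$-content} if her cost is at most $\alpha+2n+\tau$.

\begin{lemma}\label{lem:content}
For $0<\tau\le n$, at least $\tau/529$ players are $\tau$-content.
\end{lemma}

\begin{proof}
Let $N_0$ be the set of these players, and fix $t\in N_0$ using Lemma~\ref{lem:diam}. Choose a shortest path from $t$ to each member of $N_0$, and let $N$ be the set of vertices on these paths. Then $|N|\le23|N_0|$, so we are done if $N=[n]$. Otherwise, let all players outside $N$ switch to the strategy $\{t\}$. The chosen paths survive, so each deviator now pays at most $\alpha+2n+23|N|$. Some deviator does not gain, and therefore $\tau<23|N|\le529|N_0|$.
\end{proof}

Fix a player $m$ who minimizes $D$, and hence $y$. A bridge $u\to v$ is \emph{outward} if $m$ lies on the side of $u$. All other edges of $G$ are \emph{loose}. Each player is the head of at most one outward bridge, and buys at most one loose bridge. Define
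\[
\lambda(v)=\sum_{u\to v\text{ loose}}\deg(u).
\]
Let $Q(v)$ consist of $s_v$ and the buyer of the outward bridge with head $v$, if there is one. All but at most $\xi(v)+\lambda(v)+1$ vertices belong to $Q(v)$ or have a neighbor in it. Moreover $f(v)\le\lambda(v)+1$, so by (\ref{eq:cost}) a $\tau$-content player satisfies
\begin{equation}\label{eq:content}
(\alpha-1)|s_v|+\xi(v)\le\alpha+\tau+\lambda(v)+3.
\end{equation}

The next lemma says that $G$ is sparse. The idea is that a player who buys many cycle edges would rather imitate a content player.

\begin{lemma}\label{lem:sparse}
Every player buys $O(1)$ loose edges. Consequently, $G$ has $O(n)$ edges and $\sum_v\lambda(v)=O(n)$.
\end{lemma}

\begin{proof}
Let $a$ buy the largest number $\kappa\ge1$ of cycle edges. Then $G$ has at most $(\kappa+1)n$ edges, and $\sum_v\lambda(v)=O(\kappa^2n)$. It suffices to show that $\kappa=O(1)$.

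In a breadth-first tree rooted at $a$, each neighbor of $a$ has her own branch. Form an auxiliary graph on the branches, joining two of them if $G$ has an edge between them. A branch attached to $a$ by a cycle edge is not isolated in this graph. Properly color a spanning forest of the auxiliary graph with two colors. At least $\kappa/2$ of the cycle edges bought by $a$ lead to branches of the same color. If $a$ deletes these edges, each affected branch is still joined to an unaffected one, so all distances from $a$ remain $O(1)$.

Suppose that all but $\mu$ vertices belong to a set $Q$ or have a neighbor in it. Let $a$ delete the edges above and buy edges to $Q\setminus\{a\}$. Her distances can grow only to the heads of the deleted edges and to the $\mu$ exceptional vertices. So $\alpha\kappa/2\le\alpha|Q|+O(\kappa+\mu)$, which implies
\begin{equation}\label{eq:imitate}
\alpha\kappa=O(\alpha|Q|+\mu).
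\end{equation}

Taking $Q=\emptyset$ gives $\alpha\kappa=O(n)$, so $\tau=\kappa\sqrt n$ is at most $n$. By Lemma~\ref{lem:content}, some $\tau$-content player $v$ has $\lambda(v)=O(\kappa^2n/\tau)=O(\tau)$. By (\ref{eq:content}), we have $\alpha|Q(v)|+\xi(v)=O(\alpha+\tau)$. Now (\ref{eq:imitate}) with $Q=Q(v)$ gives $\alpha\kappa=O(\alpha+\kappa\sqrt n)$. Since $\sqrt n=o(\alpha)$, we obtain $\kappa=O(1)$.
\end{proof}

The following notions depend on a root $r$ and a breadth-first tree $T$ rooted at $r$. Let $T_v$ be the vertex set of the subtree rooted at $v$. The \emph{depth} of $v$ is $d(r,v)$, and a \emph{predecessor} of $v$ is a neighbor in $G$ of smaller depth. The words parent and child refer to $T$.
\begin{itemize}
\item A vertex $v$ is \emph{small} if $\deg(v)\le\sqrt n$ and $|T_v|\le\sqrt n$. Both quantities sum to $O(n)$, so only $O(\sqrt n)$ vertices are not small. The root is not small.
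\item An edge $u\to v$ is \emph{forced} if $u$ is the only predecessor of $v$. Forced edges belong to $T$, and all edges bought by $r$ are forced.
\item An edge is \emph{spare} if it is unforced, or if it is a cycle edge bought by a small player.
\end{itemize}

\begin{lemma}\label{lem:spare}
Let $F$ consist of one or two spare edges bought by $a$, and let $G'=G-F+ar$. Then $G'$ is connected, and $d_{G'}(a,x)\le1+d(r,x)$ for all but at most $\sqrt n$ vertices $x$.
\end{lemma}

\begin{proof}
If all edges of $F$ are unforced, there is a breadth-first tree in which none of their heads is a child of $a$. The graph $G'$ contains $ar$ and all of that tree, except possibly the edge from $a$ to her parent. So the inequality holds for every $x$.

Otherwise $a$ is small, and the inequality holds for all $x\notin T_a$. For connectivity, it suffices to join the head $b$ of each $e\in F$ to $r$ in $G-a$. If $e$ is unforced, some shortest path from $b$ to $r$ avoids $a$. If $e$ is a cycle edge, (\ref{eq:big}) provides a vertex $x\in A(e)\setminus T_a$. A shortest path from $b$ to $x$ avoids $a$, and so does the path in $T$ from $x$ to $r$.
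\end{proof}

Call a vertex $r$ (more precisely, a sequence of vertices) \emph{central} if $y(r)\le\alpha+o(\alpha)$. A leaf adjacent to $p$ has distance cost $y(p)+2n-3$. Hence
\begin{equation}\label{eq:parent}
y(p)\le\alpha+\tau+3\qquad\text{if $p$ is adjacent to a $\tau$-content leaf.}
\end{equation}

\begin{lemma}\label{lem:leaves}
After passing to a subsequence, either $y(m)\le\alpha/2$, or for every sufficiently small fixed $\varepsilon>0$ there are $\Omega(\alpha)$ leaves that are $\varepsilon\alpha$-content. In both cases $m$ is central.
\end{lemma}

\begin{proof}
The last claim follows from the first and (\ref{eq:parent}). Assume that $y(m)>\alpha/2$, and take $m$ as the root. Let $Z$ be the set of players other than $m$ who buy nothing and are not the head of an outward bridge. We may assume that either $|Z|=o(\alpha)$, or $|Z|\ge\zeta\alpha$ for a constant $\zeta>0$. Fix $\varepsilon<1/50$, with $\varepsilon<\zeta$ in the second case.

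The set $Z$ is independent, and every edge meeting $Z$ is loose and is bought by its other endpoint. By Lemma~\ref{lem:sparse}, each vertex and each edge is the middle of $O(1)$ paths of length two or three with both ends in $Z$. So there are $O(n)$ such paths. It follows that all but $O(\sqrt n)$ players $v$ have these properties: $v$ is small, $\lambda(v)\le\sqrt n$, and if $v\in Z$, then at most $\sqrt n$ members of $Z$ lie within distance three of $v$.

By Lemma~\ref{lem:content}, $\Omega(\alpha)$ players with these properties are $\varepsilon\alpha$-content. Let $v$ be one of them. By (\ref{eq:content}),
\begin{equation}\label{eq:typical}
(\alpha-1)|s_v|+\xi(v)\le(1+\varepsilon)\alpha+o(\alpha).
\end{equation}
Thus $|s_v|\le1$, and there are three cases.

\emph{Case 1: $|s_v|=1$.} Then $\xi(v)\le\varepsilon\alpha+o(\alpha)$. If there is an outward bridge $q\to v$, all paths from $v$ to vertices outside $T_v$ pass through $q$. If there is none, let $q$ be the only member of $Q(v)$. Either way, $q$ is adjacent to all but $\xi(v)+O(\sqrt n)$ vertices. Hence $y(q)\le21\varepsilon\alpha+o(\alpha)<\alpha/2$, contradicting the choice of $m$.

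\emph{Case 2: $v\in Z$.} If $|Z|=o(\alpha)$, this case covers only $o(\alpha)$ players. Suppose that $|Z|\ge\zeta\alpha$. Each member of $Z$ is joined to her parent by a cycle edge. The graph formed by the cycle edges has at least as many edges as vertices, while the members of $Z$ buy nothing. By Lemma~\ref{lem:sparse}, $\Omega(\alpha)$ players therefore buy at least two cycle edges, and one of them, say $a$, is small. She can replace two such edges by an edge to $m$, so Lemma~\ref{lem:spare} gives
\[
\alpha\le n+D(m)-D(a)+O(\sqrt n)\le n+O(\sqrt n).
\]
Only $O(\sqrt n)$ vertices lie within distance two of $v$, and at most $\sqrt n$ members of $Z$ lie within distance three. Therefore $\xi(v)\ge n+|Z|-O(\sqrt n)\ge(1+\zeta)\alpha-o(\alpha)$, contradicting (\ref{eq:typical}).

\emph{Case 3: $s_v=\emptyset$ and there is an outward bridge $p\to v$.} If $v$ had another neighbor $u$, then $u$ could replace $u\to v$ by $u\to p$. This brings every vertex outside $T_v$ closer to $u$, and increases each other distance by at most one. As $v$ is small, $u$ would gain. So $v$ is a leaf.
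\end{proof}

Given a root $r$, call a player $a$ a \emph{straddler} if she buys two spare edges, or if she is adjacent to $r$ and buys a spare edge other than $ar$. We call such a set $F$ of two edges, or of one edge, a \emph{witness} for $a$. By deviating to $G-F+ar$, she saves at least $\alpha$ on edges. Let $U$ be the set of vertices of depth at least two.

\begin{lemma}\label{lem:straddle}
Let the root $r$ be central, and let $a$ be a straddler with witness $F$. Then $y(r)\ge\alpha-o(\alpha)$, and all but $o(\alpha)$ vertices of $U$ are adjacent to the head of an edge in $F$. If $r$ is adjacent to $\Omega(\alpha)$ leaves, then $a$ is adjacent to $r$.
\end{lemma}

\begin{proof}
Let $W$ and $L$ be the sets of vertices whose distance from $a$ grows and shrinks, respectively, in $G-F+ar$. Every shortest path in $G$ from $a$ to a vertex $x\in W$ starts with an edge of $F$. In particular, $d(a,x)\ge2$ for all but at most two $x\in W$. Let $W_3=\{x\in W:d(a,x)\ge3\}$. Since $a$ does not gain, Lemma~\ref{lem:spare} yields
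\[
\alpha+|L|\le\sum_{x\in W}\bigl(1+d(r,x)-d(a,x)\bigr)+O(\sqrt n)\le y(r)-|U\setminus W|-|W_3|+O(\sqrt n).
\]
So $y(r)\ge\alpha-o(\alpha)$, and as $r$ is central, the sets $L$, $U\setminus W$ and $W_3$ have size $o(\alpha)$. This proves the first two claims. If $a$ is not adjacent to $r$, then $L$ contains all leaves at $r$, which proves the third.
\end{proof}

\begin{lemma}\label{lem:chain}
Fix any root. For all but $O(\sqrt n)$ edges $e$ outside $T$, some straddler buys either $e$ itself or a spare edge to a small child.
\end{lemma}

\begin{proof}
Call a player \emph{plain} if she is small and buys exactly one cycle edge. Suppose that $u$ is plain, and that her cycle edge $e'$ is not the edge to her parent $p$. If $pu$ were a bridge, we would have $A(e')\subseteq T_u$, contrary to (\ref{eq:big}). So $pu$ is a cycle edge, and it must be bought by $p$.

Start at the buyer of $e$, and walk up $T$ until the first player $a$ who is not plain. By the above, $a$ buys a cycle edge $e^*$ that is either $e$ or the edge to the plain child just visited. The edge $e^*$ determines $e$, because each plain player on the way buys only one cycle edge. By Lemma~\ref{lem:sparse}, only $O(\sqrt n)$ edges $e$ lead to a player $a$ who is not small. If $a$ is small, she buys at least two cycle edges, so she is a straddler and $e^*$ is spare.
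\end{proof}

The next lemma is the heart of the proof. It shows that if $G$ has a cycle but no straddler, then some edge is not worth its price.

\begin{lemma}\label{lem:exists}
If the root $r$ is central, there is a straddler.
\end{lemma}

\begin{proof}
Suppose that there is none. Then no player buys two unforced edges, and no neighbor of $r$ buys an unforced edge other than the edge to $r$.

Let $H$ consist of the endpoints of the edges outside $T$ and all their ancestors. By Lemma~\ref{lem:chain}, $|H|=O(\sqrt n)$. All cycles lie in $H$, and the rest of $G$ consists of trees attached to $H$. Let $\hat x$ be the vertex of $H$ closest to $x$, and write $i=i(x)=d(r,\hat x)$. Since $i(x)\le d(r,x)-1$ for $x\notin H$,
\begin{equation}\label{eq:sumi}
\sum_x i(x)\le y(r)+|H|\le\alpha+o(\alpha).
\end{equation}
All deviations below take place inside $H$. They change the deviator's distances to $x$ and to $\hat x$ by the same amount.

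\emph{Choice of an edge.} Call an edge $u\to v$ \emph{lateral} if it is unforced and $d(r,v)\ge d(r,u)$. Such an edge exists. Indeed, a deepest vertex of a cycle has a neighbor of the same depth or has two predecessors, and she buys at most one edge to a predecessor.

Let $e=u\to v$ be lateral, and put $j=d(r,u)$, $A=A(e)$ and $\delta=\delta_e$. Then $j\ge2$. Deleting $e$ changes no depth, so $e$ is a cycle edge and $\delta(x)\le j+i-d(u,\hat x)$. For $x\in A$ we have
\begin{equation}\label{eq:t}
d(u,\hat x)=1+d(v,\hat x)\ge\max\{1,\ j+1-i\},
\end{equation}
and hence
\begin{equation}\label{eq:delta}
1\le\delta(x)\le\min\{i+j-1,\ 2i-1\}.
\end{equation}
By (\ref{eq:delete}), (\ref{eq:delta}), (\ref{eq:big}) and (\ref{eq:sumi}),
\[
2\sum_{x\in A}i(x)\ge\alpha+|A|>\sum_x i(x).
\]
Put $\Psi(z)=\sum_x i(x)\,d(z,x)$. Moving from $u$ to $v$ reduces the distance to each vertex of $A$ by one, and increases any other distance by at most one. So $\Psi(v)<\Psi(u)$ for every lateral edge $u\to v$.

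Now fix a lateral edge $e=u\to v$ that maximizes $\Psi(u)$. Then $u$ is not the head of a lateral edge, and she buys no unforced edge except $e$. Consequently, $u$ has a unique predecessor $p$, the edge $pu$ is bought by $p$, and all neighbors of $u$ other than $p$ and $v$ have depth $j+1$.

\emph{A deviation of $p$.} Let $p$ replace $p\to u$ by an edge to $v$. Define
\[
A_2=\{x\in A:\delta(x)\ge2\},\qquad B=A(p\to u)\setminus A.
\]
The new distance from $p$ to $x\in A$ is at most $d(u,x)$. So her distances can grow only to vertices of $B$, and by at most one each. For $x\in A_2$ her distance shrinks. Otherwise $d(p,x)\le d(u,x)$, so a shortest path from $p$ to $x$ would avoid $u$, giving $\delta(x)\le1$. As $p$ does not gain, $|A_2|\le|B|$.

We claim that
\begin{equation}\label{eq:B}
i(x)\ge\min\{j,3\}\qquad\text{for } x\in B.
\end{equation}
Suppose that $x\in B$ and $i<j$. Some shortest path from $u$ to $\hat x$ avoids $e$, and none passes through $p$. Such a path starts with a step to depth $j+1$, so $d(u,\hat x)\ge j+2-i$. The route from $p$ to $\hat x$ through $r$ avoids the edge $pu$, so it is not a shortest one. Hence $j+3-i\le1+d(u,\hat x)<j-1+i$, which gives $i\ge3$.

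\emph{A deviation of $u$.} Let $\gamma(x)$ be the change in the distance from $u$ to $x$ when $u$ replaces $e$ by an edge to $r$. Then $\gamma(x)\le\delta(x)$ and $\gamma(x)\le1+i-d(u,\hat x)$. Using (\ref{eq:t}) on $A$, and $d(u,\hat x)\ge j-i$ elsewhere, we get
\begin{equation}\label{eq:gamma}
\gamma(x)\le
\begin{cases}
\min\{\delta(x),\ i,\ 2i-j\}&\text{if } x\in A,\\
\min\{0,\ 2i+1-j\}&\text{if } x\notin A.
\end{cases}
\end{equation}

Let $\beta(x)$ equal $1$ on $B$, $-1$ on $A_2$, and $0$ elsewhere. We now have four inequalities:
\begin{equation}\label{eq:four}
\sum_x(\delta-i)\ge-o(\alpha),\qquad\sum_x\beta\ge0,\qquad\sum_x\gamma\ge0,\qquad\sum_x(2-i)\ge-o(\alpha).
\end{equation}
The first follows from (\ref{eq:delete}) and (\ref{eq:sumi}), and the next two from the deviations of $p$ and $u$. The last follows from (\ref{eq:sumi}) and $\alpha\le2n$.

\emph{The case $j\ge4$.} Put $\varphi=4(\delta-i)+25\beta+10\gamma+14(2-i)$. The bounds (\ref{eq:delta})--(\ref{eq:gamma}) give the following.
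\begin{itemize}
\item On $A_2$, we have $\varphi\le4(i-1)-25+10i+14(2-i)=-1$.
\item On $A\setminus A_2$, we have $\delta=1$ and $i\ge1$. Here $\varphi\le-6$ if $i=1$, $\varphi\le-4$ if $i=2$, and $\varphi\le42-18i\le-12$ if $i\ge3$.
\item On $B$, we have $i\ge3$ and $\varphi\le53-18i\le-1$.
\item Elsewhere, $\varphi\le-2$ if $i=0$, $\varphi\le0$ if $i=1$, and $\varphi\le28-18i<0$ if $i\ge2$.
\end{itemize}
So $\sum_x\varphi\le-|A|=-\Omega(\alpha)$, contradicting (\ref{eq:four}).

\emph{The case $j\in\{2,3\}$.} Put $\varphi=2(\delta-i)+(2j-1)\beta$. By (\ref{eq:delta}) and (\ref{eq:B}), $\varphi\le-1$ on $A_2\cup B$. Moreover, $\varphi=2(1-i)\le0$ on $A\setminus A_2$, and $\varphi\le0$ elsewhere. Since $\sum_x\varphi\ge-o(\alpha)$, all but $o(\alpha)$ vertices of $A$ have $i=1$.

If $j=3$, then $\gamma\le-1$ on these vertices, $\gamma=O(1)$ on the rest of $A$, and $\gamma\le0$ outside $A$. So $\sum_x\gamma<0$, contradicting (\ref{eq:four}).

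If $j=2$, each of these vertices has $d(u,\hat x)\le j+i-\delta(x)\le2$. So $v$ has depth two, and $\hat x$ is a predecessor of $v$. Now $v$ has only one predecessor $q$, since otherwise $v$ or a predecessor of $v$ would be a straddler. Let $u$ replace $e$ by an edge to $q$. She moves closer to all but $o(\alpha)$ vertices of $A$, and no further from any vertex outside $A$. So she gains, a contradiction.
\end{proof}

We can now locate the two hubs.

\begin{lemma}\label{lem:hubs}
After passing to a subsequence, there are vertices $r\ne r'$ with $d(r,r')\le2$, each adjacent to $\Omega(\alpha)$ leaves, such that all but $o(\alpha)$ vertices have no neighbor outside $\{r,r'\}$.
\end{lemma}

\begin{proof}
First take the central vertex $m$ as the root. By Lemmas~\ref{lem:exists} and~\ref{lem:straddle}, we have $y(m)>\alpha/2$, and there are three vertices, not necessarily distinct, whose neighborhoods cover all but $o(\alpha)$ vertices. By Lemma~\ref{lem:leaves}, for every small $\varepsilon>0$, one of the three is adjacent to $\Omega(\alpha)$ leaves that are $\varepsilon\alpha$-content. For each of the three, we may assume that both its value of $y$ and its number of leaves, divided by $\alpha$, converge in $[0,\infty]$. By (\ref{eq:parent}), for every small $\varepsilon$, one of them has first limit at most $1+\varepsilon$ and second limit positive. The same one serves for arbitrarily small $\varepsilon$. It is a central vertex $r$ adjacent to $\Omega(\alpha)$ leaves.

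Now take $r$ as the root. By Lemmas~\ref{lem:exists} and~\ref{lem:straddle}, straddlers exist and all of them are adjacent to $r$. Also $y(r)\ge\alpha-o(\alpha)$, so $|U|=\Omega(\alpha)$. Call a vertex $b\ne r$ a \emph{target} if a straddler buys a spare edge to $b$. Targets exist and have depth at most two. Such an edge is a witness by itself, so every target is adjacent to all but $o(\alpha)$ vertices of $U$. In particular, no target is small.

By Lemma~\ref{lem:chain}, all but $O(\sqrt n)$ edges outside $T$ therefore join a straddler to a target. Straddlers are not in $U$, and there are $O(\sqrt n)$ targets. So only $O(\sqrt n)$ vertices of $U$ meet an edge outside $T$. It follows that every target is the parent of all but $o(\alpha)$ vertices of $U$. Hence there is exactly one target, which we call $r'$.

A child of any vertex other than $r$ and $r'$ lies in $U$ and is not a child of $r'$. So only $o(\alpha)$ vertices have children. Discard these, the vertices of $U$ that are not children of $r'$, and the endpoints of the $O(\sqrt n)$ exceptional edges. Each remaining vertex of $U$ is a leaf at $r'$. Each remaining neighbor of $r$ has no further neighbor, except possibly $r'$.
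\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the hubs $r,r'$ from Lemma~\ref{lem:hubs}, and let $\sigma(z)=d(z,r)+d(z,r')$. Note that $\sigma\ge1$ everywhere, and that $\sigma\le2$ at the hubs.

Consider a cycle edge $e=u\to v$. If $u$ deletes or moves $e$ without increasing her distance to either hub, then by Lemma~\ref{lem:hubs} her distances grow to only $o(\alpha)$ vertices. So by (\ref{eq:big}), $A(e)$ contains a hub. If it contains exactly one, then $v$ is that hub. Otherwise $u$ could move $e$ to that hub, come closer to its $\Omega(\alpha)$ leaves, and gain. If $A(e)$ contains both hubs, then $\sigma(u)=\sigma(v)+2$.

Let $z$ maximize $\sigma$ among the vertices on cycles, and suppose that $\sigma(z)\ge3$. Then $z$ is not a hub, so by maximality she is not the head of a cycle edge. She therefore buys two cycle edges. Their sets $A(e)$ are disjoint, so each contains exactly one hub, and their heads are $r$ and $r'$. This gives $\sigma(z)=2$, a contradiction.

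Thus $1\le\sigma\le2$ on all cycles, and so the head of every cycle edge is a hub. Every other vertex on a cycle buys edges to both hubs, and lies on no further cycle edge. As $G$ has a cycle, every common neighbor of the hubs lies on one. Hence our equilibrium is a two-hub profile with a cycle, contradicting Lemma~\ref{lem:twohub}(b).
\end{proof}

\section{Existence of Non-Star Strong Equilibria}\label{sec:nonstar}
We now determine the price at which trees other than stars become stable. No asymptotics are involved in the next theorem.

\begin{theorem}\label{thm:threshold}
Let $n\ge4$ and $\alpha\ge2$. There is a strong equilibrium that forms a tree other than a star if and only if $\alpha\ge\lfloor n/2\rfloor+1$.
\end{theorem}

The equilibrium we use is the \emph{balanced double star}. It has two hubs $r\to r'$. Player $r$ also buys edges to $\lfloor n/2\rfloor-1$ leaves, and $r'$ buys edges to the other $\lceil n/2\rceil-1$ leaves.

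When testing a deviation from a rational profile $s$ to a profile $s'$, we may assume that $s'$ is rational, since a deviator who duplicates an edge can omit it. We may also assume that every deviator changes her strategy. We write $f'$ and $\xi'$ for the values of $f$ and $\xi$ under $s'$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\alpha<\lfloor n/2\rfloor+1$, and suppose that a strong equilibrium forms a non-star tree. Choose a centroid $g$, so that each component of $G-g$ has at most $n/2$ vertices. Some vertex is at distance two from $g$. If her component has $b$ vertices, an edge to $g$ reduces her distance cost by at least $n-b$. So $n-b\le\alpha$, which forces $b=n/2\le\alpha$.

Thus some edge $rr'$ splits the tree into equal halves. A vertex in the half of $r$ at distance two from $r$ would save at least $n>\alpha$ by buying an edge to $r'$, and symmetrically for the other half. So all vertices other than $r$ and $r'$ are leaves. This contradicts Lemma~\ref{lem:twohub}(a), with $w=n/2$.

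Now let $\alpha\ge\lfloor n/2\rfloor+1$, let $s$ be the balanced double star, and suppose that a coalition gains by moving to $s'$. Here ``leaf'' refers to $s$. The quantity $c_v(s)-(2n-2)$ is at most $\alpha-2$ for a leaf at $r$, and at most $\alpha-3$ for a leaf at $r'$. For a leaf $v$, put
\[
\rho(v)=f'(v)-|s'_v|-1.
\]
If $v$ does not deviate, then $\rho(v)$ is her new degree minus one, which is nonnegative. If she deviates, then $|s'_v|\ge1$, so $(\alpha-1)|s'_v|\ge\alpha-2+|s'_v|$. By (\ref{eq:cost}), a deviating leaf at $r$ has $\rho(v)\ge\xi'(v)$, and a deviating leaf at $r'$ has $\rho(v)\ge1$.

A hub can reduce her distance cost by at most $\lceil n/2\rceil-1<\alpha$, so she buys no more edges than before. Let $q=n-1-|s'_r|-|s'_{r'}|\ge0$. The identity $\sum_vf'(v)=\sum_v|s'_v|$ becomes
\begin{equation}\label{eq:budget}
q+f'(r)+f'(r')+\sum_{v\text{ leaf}}\rho(v)=1.
\end{equation}
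Under $s$ we have $f(r)=0$, $f(r')=1$ and $\xi(r)=\xi(r')=0$. By (\ref{eq:cost}), a deviating hub must buy fewer edges or increase her value of $f$.

Suppose that the hubs are adjacent under $s'$. Then $f'(r)+f'(r')=1$, and all other terms of (\ref{eq:budget}) vanish. So $r'$ does not deviate. Hence $r$ still buys $rr'$, and she does not deviate either. The leaves at $r'$ do not deviate and keep degree one. A deviating leaf at $r$ would not be adjacent to $r'$, so she would have $\rho(v)\ge\xi'(v)\ge1$. Thus nobody deviates, a contradiction.

Suppose that the hubs are not adjacent under $s'$. Then $r$ deviates, and she alone accounts for the unit in (\ref{eq:budget}). So $f'(r')=0$, player $r'$ does not deviate, and her leaves keep degree one. Then $G(s')$ is disconnected, again a contradiction.
\end{proof}

Stars minimize the total cost for $\alpha\ge2$ \cite{fabrikant}. Theorems~\ref{thm:main} and~\ref{thm:threshold} and Proposition~\ref{prop:stars} therefore give the following.

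\begin{corollary}
Let $C\sqrt n\le\alpha<\lfloor n/2\rfloor+1$. A profile is a strong equilibrium if and only if it is rational and forms a star. In this range the strong price of anarchy is $1$.
\end{corollary}

\section{Discussion}\label{sec:discussion}
For $\alpha\ge C\sqrt n$, questions about strong equilibria, including their price of anarchy, reduce to questions about trees. Our proof leaves the following points unresolved.
\begin{itemize}
\item Can the hypothesis of Theorem~\ref{thm:main} be weakened to $\alpha\ge2$ for sufficiently large $n$? We need $\sqrt n=o(\alpha)$ to prove sparsity in Lemma~\ref{lem:sparse}, and to discard the vertices that are not small.
\item How large must coalitions be in order to exclude cycles? Our argument uses them only in Lemmas~\ref{lem:twohub}--\ref{lem:content}, but there they may have linear size.
\item Can coalitional improvement dynamics reach a tree from every initial profile when $\alpha\ge C\sqrt n$? Theorem~\ref{thm:main} shows that they cannot stop anywhere else.
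\end{itemize}

\begin{thebibliography}{99}

\bibitem{albers}
S.~Albers, S.~Eilts, E.~Even-Dar, Y.~Mansour, and L.~Roditty.
On Nash equilibria for a network creation game.
In \emph{Proceedings of SODA}, pages 89--98, 2006.

\bibitem{alimi}
M.~Alimi, D.~Bil\`o, H.~Gawendowicz, and P.~Lenzner.
The price of anarchy of the sum network creation game is not constant.
arXiv:2612.27395, 2026.

\bibitem{am}
C.~\`Alvarez and A.~Messegu\'e.
Network creation games: Structure vs anarchy.
arXiv:1706.09132, 2017.

\bibitem{andelman}
N.~Andelman, M.~Feldman, and Y.~Mansour.
Strong price of anarchy.
\emph{Games and Economic Behavior}, 65(2):289--317, 2009.

\bibitem{aumann}
R.~J. Aumann.
Acceptable points in general cooperative $n$-person games.
In \emph{Contributions to the Theory of Games IV}, pages 287--324. Princeton University Press, 1959.

\bibitem{bl}
D.~Bil\`o and P.~Lenzner.
On the tree conjecture for the network creation game.
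In \emph{Proceedings of STACS}, 2018. arXiv:1710.01782.

\bibitem{brandes}
U.~Brandes, M.~Hoefer, and B.~Nick.
Network creation games with disconnected equilibria.
In \emph{Proceedings of WINE}, pages 394--401, 2008.

\bibitem{dvold}
J.~Dippel and A.~Vetta.
An improved bound for the tree conjecture in network creation games.
In \emph{Proceedings of SAGT}, 2022. arXiv:2106.05175.

\bibitem{dv}
J.~Dippel and A.~Vetta.
One $n$ remains to settle the tree conjecture.
In \emph{Proceedings of STACS}, 2024. arXiv:2310.08663.

\bibitem{fabrikant}
A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker.
On a network creation game.
In \emph{Proceedings of PODC}, pages 347--351, 2003.

\bibitem{friedrich}
T.~Friedrich, H.~Gawendowicz, P.~Lenzner, and A.~Zahn.
The impact of cooperation in bilateral network creation.
In \emph{Proceedings of PODC}, 2023.

\bibitem{jk}
T.~Janus and B.~de Keijzer.
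On strong equilibria and improvement dynamics in network creation games.
In \emph{Proceedings of WINE}, 2017. Full version: arXiv:1711.03466.

\bibitem{mmm}
A.~Mamageishvili, M.~Mihal\'ak, and D.~M\"uller.
Tree Nash equilibria in the network creation game.
\emph{Internet Mathematics}, 11(4--5):472--486, 2015.

\bibitem{ms}
M.~Mihal\'ak and J.~C. Schlegel.
The price of anarchy in network creation games is (mostly) constant.
\emph{Theory of Computing Systems}, 53(1):53--72, 2013.

\end{thebibliography}

\appendix

\section{The Five-Cycle as a Strong Equilibrium}\label{apx:five}

\begin{proposition}
Let $n=5$ and $2\le\alpha\le4$. The cycle in which each player buys the edge to her successor is a strong equilibrium.
\end{proposition}

\begin{proof}
Every player has cost $\alpha+6$. Buying two or more edges results in a cost of at least $2\alpha+4\ge\alpha+6$, so each deviator buys at most one. Let $J$ be the set of deviators who buy exactly one. By (\ref{eq:cost}), each member of $J$ must become the head of at least two edges. The members of $J$ supply at most $|J|$ such edges, and so do the non-deviators. Hence all edges bought by $J$ have their heads in $J$, and there are at least $|J|$ non-deviators. If $J\ne\emptyset$, the first fact forces $|J|\ge3$ in a rational profile, and the second then forces $n\ge6$. So $J=\emptyset$. To keep the graph connected, only one player can give up her edge. Her cost becomes $10\ge\alpha+6$.
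\end{proof}

\section{Non-Star Strict Strong Equilibria}\label{apx:strict}
A profile is a \emph{strict strong equilibrium} if no coalition can deviate so that one member gains and none loses. Janus and de Keijzer \cite{jk} conjectured that there are such equilibria other than stars.

\begin{proposition}
If $n\ge6$ is even and $\alpha>n/2+1$, the balanced double star is a strict strong equilibrium.
\end{proposition}

\begin{proof}
Consider a deviation in which no deviator loses, with the notation of Section~\ref{sec:nonstar}. Every leaf has $c_v(s)-(2n-2)=n/2-2<\alpha-3$. So a leaf who buys an edge has $\rho(v)\ge1$, and hence $f'(v)\ge3$. The hubs buy no more edges than before, so (\ref{eq:budget}) holds with nonnegative terms. Thus at most one leaf buys an edge. She would be the head of at most two edges, so in fact no leaf buys one.

By connectivity, each hub buys as many edges as before, and $G(s')$ is a tree. If the hubs are not adjacent, then $r$ has deviated, with $f'(r)=0$ and $\xi'(r)>0$, so she loses. If $r'$ buys the edge $rr'$, then she has deviated, with $f'(r')=0$, so she loses. In the remaining case, $s'$ equals $s$ up to a renaming of the leaves, and no cost changes.
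\end{proof}

\end{document}
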